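# Matching Sequential SGD on Least Squares using Gradient Combiners: Inner Products versus Random Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training merges the updates of many hosts in a reduction tree. The Gradient Combiner of Gill et al. and its successor Adasum weight these updates by their inner products. The aim is to reproduce what sequential stochastic gradient descent (SGD) would do with the same samples. One might hope that a better rule of this kind meets that aim on shallow trees, at least for least squares.

This paper shows that no such rule exists. We study noiseless least squares with fresh i.i.d. samples. We allow every algorithm that passes linear combinations of samples up a tree and chooses the coefficients from labels and inner products. Suppose a round has $k$ samples and at most $m$ vectors are received along any root-to-leaf path. In the worst case, the round matches the loss guarantee of only $O(m\log^9k)$ sequential steps, whereas one host with $m$ samples already matches $m$ steps. On a balanced binary tree with one sample per host and one vector per message, matching $T$ steps in one round therefore takes $2^{\Omega(T^{1/10})}$ hosts. We then construct an algorithm that also takes inner products with shared, data-independent random vectors. With the same kind of tree and the same message size, it needs only $T^{O(\log T)}$ hosts, in every dimension and under a standard fourth-moment condition.

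## 1 Introduction

Each step of SGD starts from the result of the previous step, while hosts in a distributed system all start from the same model. To close this gap in the training of embeddings, Gill et al. [1] replace averaging by the Gradient Combiner

$$GC(g_1,g_2)=g_1+g_2-\frac{\langle g_1,g_2\rangle}{\|g_2\|^2}\,g_2 .$$

Adasum [2] applies a symmetric version along a balanced binary tree. Both rules are derived by emulating two sequential steps and are then iterated over many hosts.

The derivation uses a Taylor expansion, and it replaces the Hessian of a sample by a multiple of the outer product of its gradient. On least squares both steps are exact whenever that gradient is nonzero. Least squares is thus a favorable setting in which to ask how far the idea can go: how many sequential steps can one reduction replace?

This paper answers that question, up to logarithmic factors, for all combiners that see their inputs through inner products. The answer is the *critical path* of the tree, that is, the largest number of vectors received along a root-to-leaf path. All the remaining samples gain only a polylogarithmic factor (Theorem 1). The result allows discontinuous rules, different rules at different nodes, local SGD steps, several vectors per message, and unlimited scalar metadata. It extends to $R$ rounds at the cost of a factor $R^6$.

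The main difficulty is that the hard problem can have far fewer dimensions than there are samples. The samples of one round then span the whole space and determine the solution, so the usual span and oracle arguments give nothing. We instead compute the exact law of the samples given everything that the tree observes, and we integrate by parts under that law.

We also show that the obstacle is neither the shape of the tree nor the size of its messages. Our *Probe Combiner* looks much like $GC$, but it takes its inner product with a random vector agreed on in advance. It matches $T$ steps with quasi-polynomially many hosts (Theorem 5). Inner-product combiners on such trees need stretched-exponentially many.

Section 2 sets up the problem and the class of algorithms. Section 3 gives the lower bound and Section 4 the Probe Combiner. Section 5 compares the resulting guarantees, Section 6 discusses earlier work, and Section 7 concludes. The appendix contains the remaining proofs.

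## 2 Background

We first fix the sequential benchmark (Section 2.1) and then define the distributed algorithms that compete with it (Section 2.2).

### 2.1 Stochastic Gradient Descent

A *problem* consists of a distribution of feature vectors $a\in\mathbb R^d$ and a target $w^*$. A sample is a pair $(a,b)$ with $b=\langle a,w^*\rangle$. With $H=\mathbb E[aa^T]$, the loss is

$$L(w)=\mathbb E(\langle a,w\rangle-b)^2=\|H^{1/2}(w-w^*)\|^2 .$$

The problem is *normalized* if $\|w^*\|\le1$ and $\mathbb E[\|a\|^2aa^T]\preceq H$. This is the usual fourth-moment condition [3], and it holds whenever $\|a\|\le1$. Taking traces and applying Jensen's inequality gives $\operatorname{tr}H\le1$.

Sequential SGD starts at $w_0=0$ and sets

$$w_t=w_{t-1}-(\langle a_t,w_{t-1}\rangle-b_t)\,a_t. \tag{1}$$

On a normalized problem, expanding the square gives

$$\mathbb E\|w_t-w^*\|^2\le\mathbb E\|w_{t-1}-w^*\|^2-\mathbb EL(w_{t-1}).$$

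By convexity, the average of $w_0,\dots,w_{T-1}$ has expected loss at most $1/T$. We say that an algorithm **matches $T$ steps** if its output $\hat w$ satisfies $\mathbb EL(\hat w)\le1/T$ on every normalized problem.

### 2.2 Inner-Product Algorithms

An *inner-product algorithm* with parameters $(k,m,R)$ runs for $R$ rounds. Each round uses a rooted tree with $k\ge2$ leaves, chosen before the round starts.

- **Leaves.** Leaf $i$ draws a fresh sample and sends $a_i$ to its parent. It records $b_i$, $\|a_i\|^2$, and $\langle a_i,x\rangle$ for each vector $x$ broadcast in an earlier round.
- **Internal nodes.** A node records the Gram matrix of the vectors it receives. It sends on linear combinations of them, at least one and at most as many as it received. The coefficients are arbitrary measurable functions of the scalars recorded in its subtree, all scalars of earlier rounds, and a random seed.
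- **Root.** The vectors sent by the root are broadcast.
- **Critical path.** The nodes on any root-to-leaf path receive at most $m$ vectors in total.

The output $\hat w$ is a linear combination of the broadcast vectors, with coefficients that depend on the seed and on all recorded scalars.

A host that runs local SGD is a node whose children are its samples, since every residual in (1) can be computed from the recorded scalars. Averaging, $GC$ and Adasum are particular rules for the nodes above the hosts. Momentum and weight decay are also covered, because multiples of earlier broadcasts can be tracked as scalars.

Throughout, $\ell=\lfloor\log_2k\rfloor+1$. Walk down from the root, always to a child with the most leaves. The product of the numbers of children along this path is at least $k$, and $n\le2^{n-1}$ for every integer $n\ge1$. Hence $k\le2^{m-1}$ and $\ell\le m$.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

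## 3 Limits of Inner-Product Combiners

We first state the lower bound and reduce it to a statement about polynomials in $H$ (Section 3.1). We then simplify the tree (Section 3.2), analyze one round (Section 3.3), and pass to many rounds (Section 3.4).

### 3.1 Overview of the Lower Bound

**Theorem 1.** *For all $k\ge2$, $m\ge\ell$ and $R\ge1$, there is a normalized problem with Gaussian features, in dimension $O(mR^4\ell^7)$, on which every inner-product algorithm with parameters $(k,m,R)$ has*

$$\mathbb EL(\hat w)=\Omega\!\left(\frac1{mR^6\ell^9}\right).$$

*Such an algorithm therefore matches at most $O(mR^6\ell^9)$ steps.*

The reason is that a round can do no better than $\ell$ multiplications by $H$, provided that the eigenspaces of $H$ are large. Let $c_0$ be a sufficiently large absolute integer, and set

$$r=c_0\,mR^3\ell^6 .$$

**Theorem 2.** *Let $a\sim N(0,H)$, where $H$ is positive definite and each of its eigenvalues has multiplicity at least $2r$. For every $w^*$, every inner-product algorithm with parameters $(k,m,R)$ has*

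$$\mathbb EL(\hat w)\ge\tfrac14\min_\pi\|H^{1/2}\pi(H)w^*\|^2,$$

*where $\pi$ ranges over polynomials of degree at most $\ell R$ with $\pi(0)=1$.*

*Proof of Theorem 1 from Theorem 2.* We use copies of Nesterov's tridiagonal example [4]. Let $n=\ell R+1$. Define $D\in\mathbb R^{n\times n}$ by $(Dx)_1=x_1$ and $(Dx)_i=x_i-x_{i-1}$ for $i>1$. Put $\Theta=D^TD/4$ and $x^*=(1,\dots,1)/\sqrt n$.

Then $0\prec\Theta\preceq I$, and for $i\ge1$ the vector $\Theta^ix^*$ is supported on the first $i$ coordinates. So $z=\pi(\Theta)x^*$ has $z_n=1/\sqrt n$ for every admissible $\pi$. The entries of $Dz$ sum to $z_n$, and Cauchy–Schwarz gives $z^T\Theta z\ge1/(4n^2)$.

Take $d=2rn$, $H=(\Theta\otimes I_{2r})/(d+2)$ and $w^*=x^*\otimes e_1$. The problem is normalized, because

$$\mathbb E[\|a\|^2aa^T]=(\operatorname{tr}H)H+2H^2\preceq H.$$

Theorem 2 gives $\mathbb EL(\hat w)\ge1/(16n^2(d+2))$, as required. ∎

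The rest of this section proves Theorem 2. Rescaling the features, we assume $\|H\|=1$.

### 3.2 Simplifying the Reduction Tree

At each internal node, mark a child with the most leaves, and merge the node with that child if the child is internal. This is the usual heavy-path contraction. A merged node lies along one path, so it receives at most $m$ vectors. Their Gram matrix determines every Gram matrix computed inside it, so it can simulate the nodes it replaces.

An unmarked child has at most half of its parent's leaves. The new tree therefore has at most $\ell$ levels of internal nodes. Each merged node has its own marked leaf, so there are at most $2k$ nodes in all.

Write $a_i=H^{1/2}\xi_i$, and let $\Xi$ be the $k\times d$ standard Gaussian matrix with rows $\xi_i^T$. Every message has the form $H^{1/2}\Xi^Tc$, where $c\in\mathbb R^k$ is supported on the leaves below the sender.

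We may assume that the coefficient vectors sent by a node $v$ are the orthonormal columns of a matrix $C_v$ of fixed size. Indeed, $v$ can apply Gram–Schmidt and pad within the span of its inputs, and its parent can recover the original messages. For a leaf, $C_i=e_i$.

For an internal node, let $J_v$ be the concatenation of the matrices $C_u$ of its children. It has at most $m$ columns, and they are orthonormal. The node records $J_v^TGJ_v$, where $G=\Xi H\Xi^T$. We set $J_i=e_i$ for leaves, and we write $C$ for the matrix sent by the root.

### 3.3 One Synchronization Round

Condition on the seed and on all earlier rounds. Let $U$ be the span of $H^{1/2}w^*$ and of the vectors $H^{1/2}x$ for earlier broadcasts $x$. Apart from Gram matrices, the round observes only the restriction $\Xi|_U$.

Call a subspace $B$ a *noise block* if it has dimension $r$, lies in an eigenspace of $H$, and is orthogonal to $U$. Let $\Pi_B$ be the orthogonal projection onto $B$, and define

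$$N=\Xi\,\Pi_B\,\Xi^T,\qquad K_v=J_v^TNJ_v,\qquad Q_v=C_v^TNC_v,\qquad \Lambda_B=\max_v\|\log(K_v/r)\| .$$

The maximum is over all nodes. Since $Q_v$ is a compression of $K_v$, both matrices have their spectrum in $[re^{-\Lambda_B},re^{\Lambda_B}]$.

A round has two properties (see Appendices A.1–A.3 for the proofs). The first is that the tree cannot cancel the noise in a block.

**Lemma 3.** *Every noise block satisfies*

$$\|\Lambda_B\|_{L^{8\ell}}=O\big(\ell\sqrt{m/r}\big)\qquad\text{and}\qquad\|e^{\Lambda_B}\|_{L^{8\ell}}\le4 .$$

*The implied constant does not depend on $c_0$.*

The second is that the tree cannot align its output with a direction that is at least $\ell$ multiplications away from $U$.

**Lemma 4.** *Let $B$ be a noise block for the eigenvalue $1$. Let $y\perp B$ be a unit vector with $H^iy\perp U$ for $0\le i<\ell$. Then*

$$\mathbb E\|C^T\Xi y\|^2\le5m .$$

For comparison, $m$ columns chosen without looking at the data give the value $m$. A column chosen with full knowledge of $\Xi$ can give the value $k$.

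### 3.4 Many Synchronization Rounds

Broadcast vectors contain noise in every direction, and later rounds could try to exploit it. We handle this by maintaining a vector that is exactly orthogonal to all broadcasts and still correlated with the target.

*Proof of Theorem 2.* Put $v^*=H^{1/2}w^*$. Let $V_t$ be the span of the vectors $H^{1/2}x$ over the broadcasts $x$ of the first $t$ rounds, and let $U_t=V_t+\operatorname{span}(v^*)$.

Let $y_0$ be the component of $v^*$ orthogonal to $Hv^*,\dots,H^{\ell R}v^*$. Then $\|y_0\|^2$ is the minimum in the theorem, and we may assume that it is positive. We construct vectors $y_t$, determined by the first $t$ rounds, such that

$$\langle y_t,v^*\rangle=\|y_0\|^2,\qquad y_t\perp V_t,\qquad H^iy_t\perp U_t\quad(1\le i\le\ell(R-t)). \tag{2}$$

These conditions hold for $t=0$.

Suppose that (2) holds for some $t<R$, and condition on the first $t$ rounds. Since $\dim U_t+1\le mR+1\le r$, each eigenvalue $\lambda$ has a noise block $B_\lambda$ orthogonal to $y_t$. Put $j=\ell(R-t-1)+1$, and let $\Pi$ be the orthogonal projection onto

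$$\operatorname{span}\{H^iy_t:1\le i\le j\}.$$

By (2), Lemma 4 applies to every unit vector in this span. Summing over an orthonormal basis shows that $\gamma=\|C^T\Xi\Pi\|$ satisfies $\mathbb E\gamma^2\le5m\ell R$.

Let $y_{t,\lambda}$ be the component of $y_t$ in the eigenspace of $\lambda$. The root's matrix $Q$ for the block $B_\lambda$ satisfies $Q\succeq re^{-\Lambda_{B_\lambda}}I$. Hence there is $z_\lambda\in B_\lambda$ with

$$C^T\Xi z_\lambda=C^T\Xi\,\Pi y_{t,\lambda},\qquad\|z_\lambda\|^2\le\frac{\gamma^2}{r}\,e^{\Lambda_{B_\lambda}}\|y_{t,\lambda}\|^2 .$$

Set $z=\sum_\lambda z_\lambda$ and $y_{t+1}=y_t-z$. For $1\le i\le j$,

$$C^T\Xi H^iz=\sum_\lambda\lambda^iC^T\Xi\,\Pi y_{t,\lambda}=C^T\Xi\,\Pi H^iy_t=C^T\Xi H^iy_t .$$

Thus $y_{t+1},Hy_{t+1},\dots,H^{j-1}y_{t+1}$ are orthogonal to the columns of $H\Xi^TC$. These columns are the new generators of $V_{t+1}$. Moreover, $H^iz\perp U_t$ for all $i\ge0$. This proves (2) for $t+1$.

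By Cauchy–Schwarz and Lemma 3, the correction is small in conditional expectation:

$$\mathbb E\|z\|\le\sqrt{\frac{20m\ell R}{r}}\,\|y_t\|\le\frac{\|y_t\|}{2R}.$$

Therefore $\mathbb E\|y_R\|\le(1+\frac1{2R})^R\|y_0\|\le2\|y_0\|$.

Finally, $H^{1/2}\hat w\in V_R$, so (2) gives $L(\hat w)\ge\|y_0\|^4/\|y_R\|^2$. Jensen's inequality yields $\mathbb EL(\hat w)\ge\|y_0\|^2/4$. ∎

## 4 Probe Combiner

We now allow one more operation: inner products with *probes*. A probe is a vector $u\sim N(0,I_d)$ that is drawn before the round and known to the nodes that use it. Our algorithm sends no scalar metadata, and each message is a single vector.

The mean of the sequential iterate (1) is $\mathbb Ew_n=M_nw^*$, where

$$M_n=I-(I-H)^n,\qquad M_{2n}=2M_n-M_n^2 .$$

To double the number of steps, we must apply $M_n$ to the vector $M_nw^*$. One subtree cannot wait for another to compute that vector, but it can apply $M_n$ to a probe. Since $\mathbb E[uu^T]=I$,

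$$M_n^2x=\mathbb E\big[\langle u,M_nx\rangle\,M_nu\big].$$

This suggests the **Probe Combiner**

$$PC_u(g_1,g_2)=2g_1-\langle u,g_1\rangle\,g_2, \tag{3}$$

where $g_1$ estimates $M_nx$ and $g_2$ estimates $M_nu$. Random projection of this matrix is an idea from SymSGD [5]. We use it inside a repeated-squaring recursion. Let $n_0\le T$ be powers of two, where $n_0$ is the number of samples per host.

> **Algorithm 1.** $\mathrm{Est}_n(x)$, where $x$ is $w^*$ or a probe.
>
> 1. If $n=n_0$, one host runs $n_0$ steps of (1) from $0$ with labels $\langle a,x\rangle$ and returns its last iterate.
> 2. Otherwise, return the average of $16n$ independent copies of $PC_u\big(\mathrm{Est}_{n/2}(x),\mathrm{Est}_{n/2}(u)\big)$. Each copy has its own probe $u$, and all calls use disjoint sets of hosts.
>
> The output $\hat w$ is the average of $4T^2$ independent copies of $\mathrm{Est}_T(w^*)$.

For $x=w^*$ the labels are the observed ones, so no host needs to know $w^*$. Computing each average by pairwise averaging makes the reduction a perfect binary tree. All hosts work simultaneously, and no data travels down the tree.

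The estimator has two properties:

$$\text{(i)}\ \ \mathbb E\,\mathrm{Est}_n(x)=M_nx,\qquad\text{(ii)}\ \ \mathbb E\|\mathrm{Est}_n(x)\|^2\le2n\,x^THx .$$

Property (ii) removes the dimension from the analysis, because a probe has $\mathbb E[u^THu]=\operatorname{tr}H\le1$. Appendix A.4 proves both properties and the following theorem.

**Theorem 5.** *On every normalized problem, in every dimension, Algorithm 1 satisfies $\mathbb E\hat w=\mathbb Ew_T$ and $\mathbb EL(\hat w)\le1/T$. It uses one round and*

$$P\le4T^2(32T)^{\log_2(T/n_0)}$$

*hosts. For $n_0=1$, it uses $P$ hosts with $\log_2P\le\frac12(\log_2T+8)^2$.*

## 5 Evaluation

Our evaluation is analytical. We compare the guarantees of the different schemes and then isolate the effect of the critical path.

### 5.1 Comparing With Existing Combiners

Consider one round on $P\ge2$ hosts with $n_0$ samples each, so that $k=Pn_0$. Each host sends one vector.

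| Scheme | Critical path | Steps matched |
|---|---|---|
| Sequential SGD on all samples | $Pn_0$ | at least $Pn_0$ |
| One host alone | $n_0$ | at least $n_0$ |
| Any inner-product rule at one master, such as $GC$ | $n_0+P$ | $O((n_0+P)\log^9k)$ |
| Any inner-product rule on a balanced binary tree, such as Adasum | $n_0+O(\log P)$ | $O((n_0+\log P)\log^9k)$ |
| Probe Combiner with $n_0=1$ | $O(\log P)$ | at least $2^{\sqrt{2\log_2P}-O(1)}$ |

For $n_0=1$, the last two rows use the same kind of tree and one vector per message. The first of them is $O(\log^{10}P)$. Matching $T$ steps thus needs $2^{\Omega(T^{1/10})}$ hosts without probes, while $T^{O(\log T)}$ hosts suffice with them.

### 5.2 Impact of the Critical Path

With critical path $T$, an inner-product algorithm matches $T$ steps using $T$ samples. Any polynomial reduction of the path is very costly. Fix $0<\epsilon<1$. If $m\le T^{1-\epsilon}$ and $R\le T^{\epsilon/12}$, then Theorem 1 requires $2^{\Omega(T^{\epsilon/18})}$ samples per round.

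**Discussion:** These are asymptotic, worst-case statements about least squares. They do not conflict with the accuracy gains measured in [1] for Skip-gram on 32 hosts. The lower bound treats one parameter vector that is combined as a whole. It does not cover coordinate-wise or layer-wise rules, or networks that send a partial result to several nodes within a round. The Probe Combiner shows what a reduction tree can compute, but its host count is far too large for practice.

## 6 Related Work

Gill et al. [1] and Maleki et al. [2] motivate their combiners by sequential emulation and analyze them as pseudogradient methods. Neither paper bounds the best possible combiner. SymSGD [5] is the closest predecessor of our construction. It attaches a randomly projected combiner matrix to each local model and merges the models one after another. Our recursion joins that idea to repeated squaring with recomputation, in the manner of Savitch [6]. This gives a balanced tree with single-vector messages and a dimension-free guarantee.

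The closest lower bounds concern communication rounds. Arjevani and Shamir [7] treat quadratics under a span assumption and note that their construction does not cover randomly partitioned data. Lee et al. [8] give a span-based bound for random partitions. In both, progress is limited by the combined span of the hosts' vectors. On our problem, that span can already be the whole space in the first round.

Woodworth et al. [9, 10] prove oracle lower bounds for parallel stochastic optimization. The bound in [10] contains a term of order $1/(R^2\log^2P)$, so hosts enter logarithmically there too. Its hard function is not quadratic, and its dimension grows polynomially with $P$. Novoselov et al. [11] study interpolation and prove a depth bound for quadratics in a dimension that grows with the number of parallel queries. These bounds limit the information that the hosts hold together. In our setting, $k\ge d$ samples determine $w^*$, and the limit comes from how they are combined.

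Lower bounds for matrix–vector queries compare general algorithms with polynomials in the matrix [12, 13]. Theorem 2 has the same form, but it concerns adaptive observations of a sample Gram matrix whose size can far exceed the dimension. Two known tools enter its proof. The product density in Appendix A.3 has the clique–separator form of the hyper-Wishart law of Dawid and Lauritzen [14]. The estimate for sums with repeated indices is the Cauchy–Schwarz argument used for noncommutative Khintchine inequalities [15].

## 7 Conclusions

On noiseless least squares, one round of any inner-product algorithm matches no more sequential steps than its critical path, up to a factor polylogarithmic in the number of samples. Changing the weights in the Gradient Combiner cannot remove this worst-case limit. Shared random probes do exceed it, with the same trees and the same message size.

We have not optimized the powers of $R$ and $\log k$ in Theorem 1. We leave open whether probes allow a balanced tree to match $T$ steps with polynomially many hosts.

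## References

[1] G. Gill, R. Dathathri, S. Maleki, M. Musuvathi, T. Mytkowicz, O. Saarikivi. Distributed training of embeddings using graph analytics. arXiv:1909.03359.

[2] S. Maleki et al. Scaling distributed training with adaptive summation. arXiv:2006.02924.

[3] F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NIPS, 2013.

[4] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[5] S. Maleki, M. Musuvathi, T. Mytkowicz. Parallel stochastic gradient descent with sound combiners. arXiv:1705.08030.

[6] W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.*, 1970.

[7] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.

[8] J. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595.

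[9] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. arXiv:1805.10222.

[10] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. arXiv:2102.01583.

[11] K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354.

[12] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[13] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

[14] A. Dawid, S. Lauritzen. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.*, 1993.

[15] A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.*, 2001.

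[16] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[17] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

## A Appendix

### A.1 Law of a Noise Block

Let $W$ be the Gram matrix of the rows of an $n\times r$ standard Gaussian matrix, with $n\le r$. We use three standard facts [16, 17].

- **(W1)** $W$ has density $\omega(K)\propto\det(K)^{(r-n-1)/2}e^{-\operatorname{tr}K/2}$ on positive definite matrices.
- **(W2)** $W_{ii}\sim\chi^2_r$ and $1/(W^{-1})_{ii}\sim\chi^2_{r-n+1}$.
- **(W3)** With probability at least $1-2e^{-t^2/2}$, all eigenvalues of $W^{1/2}$ lie within $\sqrt n+t$ of $\sqrt r$.

Fix a noise block $B$ with eigenvalue $\lambda$. Put $Y=\Xi\Pi_B$ and $Z=\Xi-Y$. Then

$$N=YY^T,\qquad G=ZHZ^T+\lambda N,\qquad \Xi|_U=Z|_U .$$

Order the nodes with the leaves first and with children before their parents.

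**Lemma 6.** *Let $v$ be an internal node. Condition on $Z$ and on all Gram matrices recorded before $v$. Then $K_v$ has the law of a matrix $W$ of the same order, conditioned on its diagonal blocks being the matrices $Q_u$ of the children of $v$.*

*Moreover, let $\Delta(\cdot)$ denote the block-diagonal part. Then $\rho_v=\Delta(K_v)^{-1/2}K_v\Delta(K_v)^{-1/2}$ has the unconditioned law of $\Delta(W)^{-1/2}W\Delta(W)^{-1/2}$.*

*Proof.* The conditioning determines each $C_u$ and $Q_u$. By induction, each $Q_u$ is almost surely positive definite.

For each child $u$, apply an independent uniformly random orthogonal map of $B$ to all rows of $Y$ below $u$. This preserves $Z$ and the law of $\Xi$. Every earlier node has its leaves either below a single child of $v$ or outside the subtree of $v$. By induction along the order, all earlier observations and coefficients are therefore unchanged.

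It follows that the matrices $Q_u^{-1/2}C_u^TY$ are, conditionally, independent uniformly random orthonormal frames in $B$. The row blocks of a standard Gaussian matrix have the same property given their Gram matrices. Both claims follow, since $\rho_v$ is the Gram matrix of these frames. ∎

### A.2 Proof of Lemma 3

Write $\Lambda=\Lambda_B$. Let $X$ be the maximum of $|\log(K_i/r)|$ over the leaves and of $\|\log\rho_v\|$ over the internal nodes. Each level of the tree widens the spectral bounds by a factor of at most $e^X$. Hence

$$\Lambda\le(\ell+1)X\le2\ell X .$$

By Lemma 6, each of the at most $2k$ terms in $X$ is stochastically bounded by $2\|\log(W/r)\|$, for a matrix $W$ of order at most $m$.

For $6\sqrt{m/r}\le\theta\le1/2$, apply (W3) with $t=\theta\sqrt r/2$. Since $4k\le e^{2m}$,

$$\Pr(X>8\theta)\le4k\,e^{-\theta^2r/8}\le e^{-\theta^2r/16}. \tag{4}$$

Let $\mathcal E=\{X\le1/(2\ell)\}$. On this event $\Lambda\le1$. Integrating (4) and using $\ell\le m$ gives

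$$\|\Lambda\mathbf 1_{\mathcal E}\|_{L^{8\ell}}=O\big(\ell\sqrt{m/r}\big),\qquad\Pr(\mathcal E^c)\le e^{-\Omega(r/\ell^2)} .$$

To control the complement, note that

$$e^{\|\log(W/r)\|}\le\max\{\operatorname{tr}W/r,\ r\operatorname{tr}W^{-1}\}.$$

For integers $1\le q\le r/8$ and $n\le r/4$, the chi-square moments satisfy $\mathbb E(\chi_r^2)^q\le(2r)^q$ and $\mathbb E(\chi^2_{r-n+1})^{-q}\le(2/r)^q$. By (W2) and Minkowski's inequality, $\mathbb Ee^{q\|\log(W/r)\|}\le2(2m)^q$. Taking $q=64\ell^2$ gives

$$\mathbb Ee^{16\ell\Lambda}\le4k(2m)^{64\ell^2}=e^{O(m\ell^2)} .$$

Since $r\ge c_0m\ell^6$, Cauchy–Schwarz yields

$$\|e^\Lambda\mathbf 1_{\mathcal E^c}\|_{L^{8\ell}}\le e^{-\Omega(r/\ell^3)} .$$

The right side is at most $1$, and it is $O(\sqrt{\ell^3/r})=O(\ell\sqrt{m/r})$. Adding the contributions of $\mathcal E$ and $\mathcal E^c$ proves both bounds, because $\Lambda\le e^\Lambda$ and $e+1\le4$. ∎

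### A.3 Proof of Lemma 4

Here $\lambda=1$, so $G=ZHZ^T+N$. We again write $\Lambda=\Lambda_B$.

**Step 1: the joint density.** Let $(A_\alpha)$ consist of the following symmetric $k\times k$ matrices:

- $e_ie_i^T$, for each leaf $i$;
- $(xx'^T+x'x^T)/\sqrt2$, for each unordered pair of columns $x,x'$ sent by two distinct children of the same node.

They are orthonormal in the trace inner product. Indeed, different pairs of siblings give disjoint supports, and the columns of each $C_u$ are orthonormal. By induction up the tree, their span contains $J_vMJ_v^T$ and $C_vMC_v^T$ for every symmetric $M$ of the appropriate order.

All observations of the round are determined by $\tau=(Z|_U,s)$, where $s_\alpha=\langle A_\alpha,G\rangle$. Once $\tau$ is fixed, so are all $J_v$, $C_v$ and $A_\alpha$, and so is $\hat G=\sum_\alpha s_\alpha A_\alpha$. For a symmetric $k\times k$ matrix $M$, define

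$$p(M)=\frac{\prod_{v\text{ internal}}\omega(J_v^TMJ_v)}{\prod_{v\text{ internal},\ v\ne\text{root}}\omega(C_v^TMC_v)} .$$

Set $p(M)=0$ unless every $J_v^TMJ_v$ is positive definite. This function depends on $M$ only through the numbers $\langle A_\alpha,M\rangle$.

Given $Z$ and the earlier observations, the new observations at $v$ are a fixed shift of $\sqrt2$ times the off-diagonal blocks of $K_v$. By Lemma 6, those blocks have density $\omega(K_v)/\prod_u\omega(Q_u)$, where $u$ runs over the children of $v$. Multiply these conditional densities together with those of the leaves. The leaf factors cancel, and the joint density of $(Z,s)$ is a constant multiple of

$$\varphi(Z)\,p(\hat G-ZHZ^T). \tag{5}$$

Here $\varphi$ is the standard Gaussian density on matrices whose rows are orthogonal to $B$.

**Step 2: derivatives of the density.** Fix $\tau$, and let $\partial_\alpha$ denote differentiation in the direction $A_\alpha$. Where $p>0$, define

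$$\Phi_0=pI_k,\qquad\Phi_{j+1}=-2\sum_\alpha(\partial_\alpha\Phi_j)A_\alpha,\qquad F_j=\Phi_j/p .$$

Evaluating these at $\hat G-ZHZ^T$ is the same as evaluating them at $N$. We claim that, at this point,

$$\big\|\,\|F_j\|\,\big\|_{L^4}\le2^{-j}\qquad(0\le j\le\ell). \tag{6}$$

Index the factors of $p$ by $f$. Factor $f$ involves a matrix $J_f$, equal to some $J_v$ or $C_v$, with $n_f\le m$ columns. It has an exponent $\varepsilon_f=\pm1$. Put

$$\Gamma_f=J_f(J_f^TNJ_f)^{-1}J_f^T,\qquad\beta_f=\tfrac12\varepsilon_f(r-n_f-1),\qquad S=\sum_f\big(\beta_f\Gamma_f-\tfrac12\varepsilon_fJ_fJ_f^T\big).$$

By (W1), $S$ is the gradient of $\log p$. It lies in the span of the $A_\alpha$, so $S=\sum_\alpha(\partial_\alpha\log p)A_\alpha$. Consequently,

$$F_{j+1}=-2\Big(F_jS+\sum_\alpha(\partial_\alpha F_j)A_\alpha\Big), \tag{7}$$

$$\partial_\alpha S=-\sum_f\beta_f\Gamma_fA_\alpha\Gamma_f,\qquad\partial_\alpha\Gamma_f=-\Gamma_fA_\alpha\Gamma_f .$$

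Grouping by level and exponent splits the factors into at most $2\ell$ families, each with disjoint supports. Also, the squares of the $A_\alpha$ that belong to an internal node $v$ sum to at most $\frac{m-1}2J_vJ_v^T$. Set

$$\eta=2\ell e^\Lambda\big(\Lambda+\sqrt{m/r}\big),\qquad\mu=\sqrt{2\ell}\,e^\Lambda/r,\qquad\sigma=\sqrt{m\ell}.$$

These observations give

$$\|S\|\le\ell\Big(e^\Lambda-1+\frac{m+1}r\Big)\le\eta,\qquad\Big\|\sum_f\Gamma_f^2\Big\|\le\mu^2,\qquad\Big\|\sum_\alpha A_\alpha^2\Big\|\le\sigma^2 .$$

Since $r\ge2m\ell$, we also have

$$\tfrac r2\mu^2\sigma^2\le\eta^2,\qquad\mu\sigma^2\le\eta. \tag{8}$$

Expanding (7) writes $F_j/(-2)^j$ as a signed sum of *words*. A word is a product of letters $S$, $\Gamma_f$ and $A_\alpha$, summed over its indices, with one scalar $\beta_f$ for each index $f$. Every index occurs in at least two letters. The *weight* of a word is the product of $\eta$ for each $S$, $\mu$ for each $\Gamma$, $\sigma$ for each $A$, and $r/2$ for each $\beta$.

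The norm of a word is at most its weight. To see this, give each index its own auxiliary tensor factor. For the letters $X_i$ that carry a given index, replace

- the first occurrence by $\sum_iX_i\otimes e_i^T$,
- each intermediate occurrence by $\sum_iX_i\otimes e_ie_i^T$,
- the last occurrence by $\sum_iX_i\otimes e_i$.

Let every letter act as the identity on the other auxiliary factors. The product of the resulting operators is exactly the word. Since the $X_i$ are symmetric, each of the three operators has norm at most $\|\sum_iX_i^2\|^{1/2}$. Attaching $\beta_f$ to the first occurrence of $f$ costs a factor of at most $r/2$.

One application of (7) appends an $S$, differentiates an $S$, or differentiates a $\Gamma$. By (8), each operation multiplies the weight by at most $\eta$. Each also increases the total number of letters $S$ and $\Gamma$ by one. A word of $F_j$ therefore has $j$ such letters and produces $j+1$ words of $F_{j+1}$. Hence, for $j\le\ell$,

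$$\|F_j\|\le j!\,(2\eta)^j\le(2\ell\eta)^j .$$

Lemma 3 and Hölder's inequality give $\|2\ell\eta\|_{L^{4\ell}}=O(\ell^3\sqrt{m/r})$. This is at most $1/2$ when $c_0$ is large, which proves (6).

**Step 3: integration by parts.** Fix $0\le j<\ell$ and put $z=H^jy$. This vector is orthogonal to both $B$ and $U$. Hold $s$ fixed, and let $\nabla_i$ denote differentiation with respect to $Z$ in the direction $e_iz^T$.

Such a move does not change $\tau$. It therefore changes none of the algorithm's coefficients, and no regularity of the algorithm is needed. For $g=CC^TZy$, and with $\Phi_j$ evaluated at $\hat G-ZHZ^T$,

$$\nabla_ig=\langle y,z\rangle\,CC^Te_i,\qquad\nabla_i\Phi_j=-2\sum_\alpha(A_\alpha ZHz)_i\,\partial_\alpha\Phi_j .$$

Apply the Gaussian identity $\int(Zz)_i\,h\,\varphi=\int(\nabla_ih)\,\varphi$ to $h=g^T\Phi_je_i$. Sum over $i$ and integrate over $s$. By (5),

$$\mathbb E\big[g^TF_jZH^jy\big]=\langle y,H^jy\rangle\,\mathbb E\operatorname{tr}(CC^TF_j)+\mathbb E\big[g^TF_{j+1}ZH^{j+1}y\big]. \tag{9}$$

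We must check that the boundary of $\{p>0\}$ contributes nothing. Let $\psi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. In the definition of $\Phi_0$, replace $p$ by

$$p_\delta(M)=p(M)\prod_v\psi\big(\delta\operatorname{tr}(J_v^TMJ_v)^{-1}\big).$$

Extended by zero, $p_\delta$ is smooth. It and its derivatives grow at most polynomially, because $\operatorname{tr}Q_v\le\operatorname{tr}K_v$. The integration by parts is thus valid for $p_\delta$.

The derivatives of $p_\delta$ of order $j$, divided by $p$, are bounded by a constant times $(1+\max_v\|K_v^{-1}\|)^j$, uniformly in $\delta$ and $\tau$. They converge pointwise to the corresponding ratios for $p$ as $\delta\to0$. All integrands are therefore dominated by a constant times $e^{\ell\Lambda}(1+\|Z\|^2)$, which is integrable by Lemma 3. Dominated convergence gives (9).

**Step 4: conclusion.** Let $x^2=\mathbb E\|C^T\Xi y\|^2$, which is at most $k$. Since $\Xi y=Zy$, we have $x^2=\mathbb E\|g\|^2=\mathbb E[g^TF_0Zy]$.

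Sum (9) over $0\le j<\ell$. The projection $CC^T$ has rank at most $m$, and $\mathbb E\|ZH^\ell y\|^4\le3k^2$. By (6) and Hölder's inequality,

$$x^2\le m\sum_{j<\ell}2^{-j}+x\,2^{-\ell}(3k^2)^{1/4}\le2m+x .$$

The last step uses $2^\ell>k\ge2$. Since $x\le(x^2+1)/2$, we obtain $x^2\le4m+1\le5m$. ∎

### A.4 Probe Combiner Convergence Proof

On a normalized problem $0\preceq H\preceq I$, so $M_n^2\preceq M_n\preceq nH$. We prove properties (i) and (ii) for every fixed $x$, by induction on $n$.

*Base of the induction.* A local step is $w'=w+a\langle a,x-w\rangle$. Its conditional mean is $w+H(x-w)$, which gives (i). By normalization,

$$\mathbb E\big[\|w'\|^2\mid w\big]\le\|w\|^2+2w^TH(x-w)+(x-w)^TH(x-w)\le\|w\|^2+x^THx .$$

Summing over $n_0$ steps gives (ii).

*Induction step.* Let $g_1=\mathrm{Est}_n(x)$ and $g_2=\mathrm{Est}_n(u)$. The vector $g_1$ is independent of $(u,g_2)$, so

$$\mathbb E\,PC_u(g_1,g_2)=2M_nx-M_n\,\mathbb E[uu^T]\,M_nx=M_{2n}x .$$

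This proves (i). By (ii) for $g_2$ and the Gaussian fourth-moment formula,

$$\mathbb E\big[\langle u,g_1\rangle^2\|g_2\|^2\big]\le2n\,\mathbb E\big[\|g_1\|^2\operatorname{tr}H+2g_1^THg_1\big]\le6n\,\mathbb E\|g_1\|^2 .$$

Hence

$$\mathbb E\|PC_u(g_1,g_2)\|^2\le(8+12n)\,\mathbb E\|g_1\|^2\le40n^2\,x^THx .$$

The estimator $\mathrm{Est}_{2n}(x)$ averages $32n$ independent copies, so

$$\mathbb E\|\mathrm{Est}_{2n}(x)\|^2\le\|M_{2n}x\|^2+\frac{40n^2}{32n}\,x^THx\le4n\,x^THx .$$

This proves (ii).

*Loss.* By (i), $\mathbb E\hat w=M_Tw^*=\mathbb Ew_T$. Splitting the loss into bias and variance and using (ii),

$$\mathbb EL(\hat w)\le\max_{0\le\lambda\le1}\lambda(1-\lambda)^{2T}+\frac{2T}{4T^2}\le\frac1{2eT}+\frac1{2T}\le\frac1T .$$

*Number of hosts.* Passing from $n$ to $2n$ multiplies the number of hosts by $64n\le32T$. The final average multiplies it by $4T^2$. This gives the general bound on $P$. For $n_0=1$ and $T=2^h$,

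$$\log_2P=2h+2+\sum_{i=0}^{h-1}(6+i)=\frac{h^2+15h+4}2\le\frac{(h+8)^2}2 .$$

This completes the proof of Theorem 5. ∎
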